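\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\,{\rm d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\KK}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Recovering an Absorbing Boundary from the Absorption Time]{When Does the Law of the Absorption Time Determine a Boundary that Varies with the Maximum?}
\author{Claude}
\date{Autonomous unpublished manuscript}

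\begin{document}

\begin{abstract}
A diffusion with unit volatility and known $C^1$ drift is absorbed when it falls more than $b(S)$ below its running maximum $S$. We ask whether the law of the absorption time determines the function $b$. It does among boundaries of slope at least $-1$, and a $C^1$ boundary of slope greater than $-1$ is determined among all $C^1$ boundaries. The constant $-1$ is sharp. For Brownian motion with any nonzero drift, we construct a smooth boundary of slope at least $-1$ and, arbitrarily close to it in slope, a continuum of other smooth boundaries with exactly the same absorption law. The construction rests on a local existence result for the inverse problem near certain affine boundaries. For zero drift we give explicit discontinuous examples. The joint law of the time and place of absorption determines every Borel boundary that is locally bounded away from zero and infinity. For geometric Brownian motion, the critical slope corresponds to a default floor of elasticity $2$ with respect to the record value.
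\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Drawdown; running maximum; absorbing boundary; inverse first-passage problem; diffusions.\\
Mathematics Subject Classification (2020): Primary: 60G40. Secondary: 60J60, 34A55, 91G40.}

\section{Introduction}

Let $X$ be a one-dimensional diffusion started at $0$, in coordinates in which its volatility is one, and let $S_t=\sup_{u\le t}X_u$. Given a positive function $b$, the process is absorbed at
\[
\zeta_b:=\inf\{t\ge0: S_t-X_t>b(S_t)\}.
\]
Egami and Oryu \cite{EO} study optimal stopping of $(X,S)$ subject to this absorption. It models a forced liquidation, or the failure of a bank whose default threshold grows with its size. There the function $b$ is given. An outside observer, however, does not see $b$, and credit prices reveal at best the distribution of the default time. Knowing this distribution amounts to knowing
\[
q\longmapsto \E\Big[\int_0^{\zeta_b}e^{-qt}\diff t\Big],\qquad q>0,
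\]
which is the value function of \cite{EO} for unit income and no terminal reward. Our question is the following: \emph{does the law of $\zeta_b$ determine $b$?}

The answer is governed by the function $r(m)=m+b(m)$. A path that is absorbed with maximum $m$ must climb a distance $m$ and then descend a distance $b(m)$. Such paths contribute roughly $e^{-r(m)\sqrt{2q}}$ to $\E[e^{-q\zeta_b}]$ when $q$ is large. To first order, then, the law of $\zeta_b$ sees only a weighted distribution of the values of $r$. If $r$ is nondecreasing, this is enough to recover $b$. Otherwise we can rearrange $r$ without changing the first-order term. The rearrangement disturbs infinitely many further terms, and the main work is to cancel all of them exactly by adjusting the boundary at higher levels.

The direct problem, from $b$ to the law of $\zeta_b$, goes back to Taylor \cite{T} and Lehoczky \cite{L}. See Fitzsimmons \cite{F} and Salminen and Vallois \cite{SV} for the approach by excursions, and Avram et al.\ \cite{ALL} for more general Markov processes. Az\'ema and Yor \cite{AY} choose $b$ so as to prescribe the law of the \emph{position} $X_{\zeta_b}$. Prescribing the law of a hitting \emph{time} is the inverse first-passage problem, which has been studied for boundaries that are functions of time. For Brownian motion, existence is due to Anulova \cite{A}, and uniqueness holds with no restriction on the slope (Chen et al.\ \cite{CCCS}, Ekstr\"om and Janson \cite{EJ}). The closest recent work is that of Deng and Zhang \cite{DZ}, who treat the Brownian drawdown $S-X$, again with a boundary that is a function of time. In those problems the law up to time $t$ involves only the boundary up to time $t$. In ours, every level of the boundary affects the law on every time interval. Bal and Chou \cite{BC} and Mayerhofer \cite{M} use exit times and drawdowns to obtain information on the coefficients of $X$, with the boundary known. We are not aware of earlier results on recovering a function of the maximum from the law of $\zeta_b$. Our uniqueness proof borrows from Simon's approach to inverse spectral theory \cite{Si} the idea of reading local information from exponentially small terms.

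Our results are as follows. Boundaries are Borel and locally bounded away from $0$ and $\infty$, and are identified when they agree almost everywhere.
\begin{enumerate}
\item For any nonexplosive diffusion with $C^1$ drift, the law of $\zeta_b$ determines $b$ among boundaries with nondecreasing $r$. It determines a $C^1$ boundary with $b'>-1$ among all $C^1$ boundaries. The law of $(\zeta_b,X_{\zeta_b})$ determines every boundary. In each case an arbitrarily short initial time interval suffices (Proposition \ref{prop:unique}).
\item For Brownian motion with drift $\mu\ne0$, the inverse problem is locally solvable near the boundary $a+cm$, provided that $c>0$, $\mu(1-c)>0$ and $a$ is large. If $\mu<0$, the total mass of the law must remain one (Proposition \ref{prop:exist}).
\item For every constant drift $\mu\neq0$ and every $\varepsilon>0$, there is a continuum of $C^\infty$ boundaries with $b'\ge-1-\varepsilon$ and the same law of $\zeta_b$. One of them has $b'\geq-1$ (Proposition \ref{prop:sharp}). Thus neither slope condition in (1) can be relaxed.
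\item For Brownian motion without drift, rounding the maximum to the nearest point of a sufficiently fine closed set containing $0$ does not change the law of a drawdown time of fixed size (Proposition \ref{prop:round}).
\end{enumerate}

Section \ref{sec:model} sets up the model and collects the facts on diffusions that we need. Section \ref{sec:solution} proves the four results. Section \ref{sec:appl} applies them to the investment model of \cite{EO}.

\section{Mathematical Model}\label{sec:model}

Let $B$ be a standard Brownian motion and let
\begin{equation}\label{eq:sde}
\diff X_t=\mu(X_t)\diff t+\diff B_t,\qquad X_0=S_0=0,
\end{equation}
where $\mu\in C^1(\R)$ and $X$ does not explode. A diffusion with $C^1$ drift and positive $C^2$ volatility $\sigma$ takes this form in the variable $\int\diff x/\sigma(x)$, provided that this variable ranges over $\R$. The law of $X$ is regarded as known.

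A \emph{boundary} is a Borel function $b:[0,\infty)\to(0,\infty)$ such that $b$ and $1/b$ are locally bounded. We write
\[
\xi(m):=m-b(m),\qquad r(m):=m+b(m),
\]
and call $\xi$ the \emph{floor}. We have $X_{\zeta_b}=\xi(S_{\zeta_b})$ on $\{\zeta_b<\infty\}$. The boundary is \emph{unfolded} if $r$ is nondecreasing, which for $C^1$ boundaries means $b'\ge-1$. Every nondecreasing boundary is unfolded. Discounted quantities are zero on $\{\zeta_b=\infty\}$, and $C$ denotes a constant that may change from line to line.

\subsection{The Law of the Absorption Time}
For $q>0$, let $\psi$ and $\varphi$ be the increasing and decreasing fundamental solutions of $\frac12v''+\mu v'=qv$. Put
\[
F:=\frac\psi\varphi,\qquad H(m):=\frac{F'(m)}{F(m)-F(\xi(m))},\qquad T_m:=\inf\{t:X_t>m\}.
\]
Under the change of measure with density $e^{-qt}\varphi(X_t)/\varphi(0)$, the function $F$ is a scale function. The excursions below the maximum, indexed by their level, form a Poisson point process \cite{F}, and those that cross the floor arrive at rate $H(m)\diff m$. Undoing the change of measure gives the known formulas (see \cite{L} and \cite[Section 3.1]{EO})
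\begin{align}
\E[e^{-qT_m};\,T_m<\zeta_b]&=\frac{\varphi(0)}{\varphi(m)}\exp\Big(-\int_0^mH(u)\diff u\Big),\label{eq:survive}\\
\E[e^{-q\zeta_b};\,S_{\zeta_b}\in\diff m]&=\frac{\varphi(0)}{\varphi(\xi(m))}\exp\Big(-\int_0^mH(u)\diff u\Big)H(m)\diff m.\label{eq:density}
\end{align}

Suppose that $\mu$ is constant, and put $\lambda=\sqrt{\mu^2+2q}>|\mu|$. Then $\varphi(x)=e^{-(\lambda+\mu)x}$ and $F(x)=e^{2\lambda x}$, so that
\begin{equation}\label{eq:Phi}
\Phi_b(\lambda):=\E[e^{-q\zeta_b}]=\int_0^\infty\frac{\lambda e^{\mu(m-b(m))}}{\sinh\lambda b(m)}\exp\Big(-\int_0^m\lambda\coth\lambda b(u)\diff u\Big)\diff m.
\end{equation}
If $b$ consists of a piece on $[0,L)$ followed by $\tilde b(\cdot-L)$, then
\begin{equation}\label{eq:concat}
\Phi_b=\alpha+\beta\,\Phi_{\tilde b},\qquad \beta:=\exp\Big(\mu L-\int_0^L\lambda\coth\lambda b(u)\diff u\Big),
\end{equation}
where $\alpha$ is the integral \eqref{eq:Phi} restricted to $[0,L]$. The \emph{coefficients} $\alpha,\beta$ depend only on the piece and are holomorphic in $\re\lambda>0$. At $\lambda=|\mu|>0$ they are the probabilities of $\{\zeta_b<T_L\}$ and $\{T_L<\zeta_b\}$, so they add up to one.

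\subsection{Facts on Large Discount Rates}
Return to a general drift and put $p=\sqrt{2q}$. The symbol $\hat k$ stands for any function of the form $\int_0^\infty e^{-pv}k(v)\diff v$, for large $p$, with $|k(v)|\le Ce^{Cv}$. The kernel $k$ does not depend on $p$. It may depend measurably on space variables, with $C$ uniform in them. Clearly $\hat k=O(1/p)$. Products and reciprocals of functions $1+\hat k$ have the same form, by convolution and the Neumann series.

Both lemmas below are classical; see \cite{Ma} and \cite{Si}. We include their short proofs.

\begin{lemma}\label{lem:jost}
Suppose that $\mu\in C^1$ has compact support, and let $U(x)=\int_0^x\mu(y)\diff y$. With a suitable normalization of $\psi$ and $\varphi$, each of
\[
e^{U-px}\psi,\qquad p^{-1}e^{U-px}\psi',\qquad e^{U+px}\varphi,\qquad -p^{-1}e^{U+px}\varphi'
\]
has the form $1+\hat k$, uniformly in $x\in\R$.
\end{lemma}

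\begin{proof}
Let $V=\mu^2+\mu'$. The function $f=e^{U+px}\varphi$ solves $f''-2pf'=Vf$, and we normalize it to equal $1$ near $+\infty$. Thus
\[
f(x)=1+\int_x^\infty\frac{1-e^{-2p(y-x)}}{2p}V(y)f(y)\diff y.
\]
The fraction is the Laplace transform of $\frac12\1_{[0,2(y-x)]}$. Hence the $n$th iterate is the transform of a function bounded by $(\|V\|_{L^1}/2)^nv^{n-1}/(n-1)!$, and $f=1+\hat k$. Moreover, $f'(x)/p=-\int_x^\infty p^{-1}e^{-2p(y-x)}V(y)f(y)\diff y$ has the form $\hat k$, and $-p^{-1}e^{U+px}\varphi'=f+\mu f/p-f'/p$. The argument for $\psi$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:support}
Let $\nu$ be a signed Radon measure on $[0,\infty)$ with $\int e^{-Cv}|\nu|({\rm d}v)<\infty$. If $\int e^{-pv}\nu({\rm d}v)=O(e^{-pL})$ as $p\to+\infty$, then $\nu$ vanishes on $[0,L)$.
\end{lemma}

\begin{proof}
The entire function $\int_{[0,L)}e^{p(L-v)}\nu({\rm d}v)$ has exponential type. It is bounded on $\re p\le0$ and on the positive axis. By the Phragm\'en--Lindel\"of theorem in the two remaining quadrants it is bounded, hence constant. It tends to $0$ as $p\to-\infty$.
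\end{proof}

\section{Solution of the Inverse Problem}\label{sec:solution}

\subsection{When the Boundary Is Determined}
We begin with the general diffusion \eqref{eq:sde}. For two boundaries $b_1,b_2$, we write $\zeta_i,\xi_i,r_i$ for the associated objects.

\begin{proposition}\label{prop:unique}
Let $t_0>0$, and suppose that $\p(\zeta_1\le t)=\p(\zeta_2\le t)$ for all $t\le t_0$. Then $b_1=b_2$ almost everywhere in each of the following cases:
\begin{enumerate}
\item[(a)] $b_1$ and $b_2$ are unfolded;
\item[(b)] $b_1$ and $b_2$ are $C^1$, and $b_1'>-1$ everywhere;
\item[(c)] the laws of $(\zeta_1,X_{\zeta_1})$ and $(\zeta_2,X_{\zeta_2})$ agree on $[0,t_0]\times\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $N=\{m:b_1(m)\ne b_2(m)\}$ has positive measure. Define
\[
r_*:=\essinf_{m\in N}\ (r_1\wedge r_2)(m),\qquad R:=r_*+1,
\]
and choose $\delta\in(0,1)$ with $b_1,b_2\ge\delta$ on $[0,R]$. Since $r_i(m)>m$, the essential infimum is unchanged if $N$ is replaced by $N\cap[0,R]$. Let $h\equiv1$ in cases (a) and (b), and let $h$ be any bounded Borel function in case (c). By hypothesis, the two quantities $\E[e^{-q\zeta_i}h(X_{\zeta_i})]$ differ by $O(e^{-p^2t_0/2})$ as $p\to\infty$.

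\smallskip
\emph{Step 1: the first-order term.} The contribution of $\{S_{\zeta_i}>R\}$ is at most $C\,\E[e^{-qT_R};T_R<\zeta_i]$. This bound and the contribution of $\{S_{\zeta_i}\le R\}$ involve $\mu$ only on a compact interval. In computing them we may therefore assume that $\mu$ has compact support and use Lemma \ref{lem:jost}. Since $H\ge F'/F$, formula \eqref{eq:survive} shows that the bound is $O(\psi(0)/\psi(R))=O(e^{-pR})$.

Let $W=\psi'\varphi-\psi\varphi'=W(0)e^{-2U}$ and $\epsilon_i(m)=F(\xi_i(m))/F(m)$. The density \eqref{eq:density} equals $\psi(0)W(0)P(m,\xi_i(m))G_i(m)$, where
\[
P(m,x):=\frac{e^{-2U(m)}}{\psi(m)^2\varphi(x)},\qquad
G_i(m):=\frac1{1-\epsilon_i(m)}\exp\Big(-\int_0^m\frac{F'}{F}\frac{\epsilon_i}{1-\epsilon_i}\diff u\Big).
\]
By Lemma \ref{lem:jost}, we have $\psi(0)W(0)\sim2p$, $F'/F=O(p)$, $\epsilon_i=O(e^{-2pb_i})$, and
\begin{equation}\label{eq:P}
P(m,x)=e^{U(x)-p(2m-x)}(1+\hat k),\qquad \partial_xP(m,x)=p\,e^{U(x)-p(2m-x)}(1+\hat k).
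\end{equation}
In particular, $P(m,\xi_i(m))$ lies between two positive multiples of $e^{-pr_i(m)}$.

For almost every $m\in N\cap[0,R]$ we have $r_i(m)\ge r_*$ and $G_i(m)=1+O(pe^{-2p\delta})$. For $m\in[0,R]\setminus N$ the two factors $P$ agree, and
\[
|G_1(m)-G_2(m)|\le Cp\int_{N\cap[0,m]}e^{-2p(b_1\wedge b_2)(u)}\diff u.
\]
For almost every $u$ in this integral,
\[
r_1(m)+2(b_1\wedge b_2)(u)\ge(m+\delta)+(r_*-u)+\delta\ge r_*+2\delta.
\]
Thus replacing both $G_i$ by $1$ changes the difference of the two expectations by $O(p^2e^{-p(r_*+2\delta)})$. We conclude that
\begin{equation}\label{eq:first}
\int_0^R\big[h(\xi_1(m))P(m,\xi_1(m))-h(\xi_2(m))P(m,\xi_2(m))\big]\diff m=O(e^{-p(r_*+\delta)}).
\end{equation}

\smallskip
\emph{Step 2: case (a).} Let $\Delta(m,y)=\1_{\{r_1(m)<y\}}-\1_{\{r_2(m)<y\}}$ and $d(y)=\int_0^R|\Delta(m,y)|\diff m$. Then $d(y)=0$ for $y\le r_*$. Since
\[
P(m,\xi_i(m))=\int_{r_i(m)}^\infty\partial_xP(m,2m-y)\diff y,
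\]
formula \eqref{eq:P} shows that the left side of \eqref{eq:first} is $p$ times the Laplace transform of
\begin{equation}\label{eq:volterra}
y\longmapsto\int_0^R\Delta(m,y)e^{U(2m-y)}\diff m+\int_0^y\!\int_0^R\Delta(m,v)e^{U(2m-v)}k(m,v;y-v)\diff m\diff v.
\end{equation}
By Lemma \ref{lem:support}, this function vanishes almost everywhere on $[0,r_*+\delta)$.

The sets $\{m\in[0,R]:r_i(m)<y\}$ are initial intervals, possibly empty. So $\Delta(\cdot,y)$ does not change sign, and the first term of \eqref{eq:volterra} has modulus at least $d(y)/C$. Hence $d(y)\le C\int_{r_*}^yd(v)\diff v$, and Gronwall's lemma gives $d=0$ almost everywhere on $(r_*,r_*+\delta)$. This contradicts the definition of $r_*$.

\smallskip
\emph{Step 3: case (b).} Step 2 applies, on a shorter interval of $y$, once we know that $\{m\in[0,R]:r_2(m)<y\}$ is an initial interval for all $y$ slightly above $r_*$. Let $m_*=\inf\{m:r_1(m)\ge r_*\}<R$. By continuity, $r_2=r_1<r_*$ on $[0,m_*)$ and $r_2\ge r_*$ on $[m_*,R]$. Since $r_1'$ has a positive lower bound on $[0,R]$, \eqref{eq:first} gives
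\[
\int_{m_*}^Re^{-pr_2(m)}\diff m\le C\int_{m_*}^Re^{-pr_1(m)}\diff m+O(e^{-p(r_*+\delta)})=O(p^{-1}e^{-pr_*}).
\]
This rules out a point of $[m_*,R)$ at which $r_2=r_*$ and $r_2'=0$. Therefore $r_2>r_*$ on $(m_*,R]$, and either $r_2(m_*)>r_*$ or $r_2'(m_*)>0$. In both cases the sublevel sets have the required form.

\smallskip
\emph{Step 4: case (c).} Let $\nu_i$ be the image of Lebesgue measure on $N\cap[0,R]$ under $m\mapsto(y,x)=(r_i(m),\xi_i(m))$. The point $(y,x)$ determines $m=(y+x)/2$ and $b_i(m)=(y-x)/2$, so $\nu_1$ and $\nu_2$ are mutually singular. Put $\nu=e^{U(x)}(\nu_1-\nu_2)$. Take $h=\1_A$ in \eqref{eq:first}, and use \eqref{eq:P} and Lemma \ref{lem:support}. For Borel sets $I\subset[0,r_*+\delta)$ and $A\subset\R$ we obtain
\[
\nu(I\times A)=-\int_I\int_{[0,y]\times A}k(v,x;y-v)\,\nu({\rm d}v,{\rm d}x)\diff y.
\]
Summing over partitions into rectangles, we see that $n(y)=|\nu|([0,y]\times\R)$ satisfies $n(y)\le C\int_0^yn(v)\diff v$ for $y<r_*+\delta$. Hence $n$ vanishes there. By singularity, neither $\nu_i$ charges $\{y<r_*+\delta\}$, which again contradicts the definition of $r_*$.
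\end{proof}

\subsection{Existence near an Affine Boundary}
In this subsection and the next, $\mu\ne0$ is constant. Fix $c>0$ with $\mu(1-c)>0$, and put
\[
b_*(m):=a+cm,\qquad \theta:=\mu\,\frac{1-c}{1+c}\in(0,|\mu|),\qquad \gamma:=\mu+\theta=\frac{2\mu}{1+c}.
\]
Let $BV$ be the space of right-continuous real functions on $[0,\infty)$ with finite norm $\|g\|=|g(0)|+\operatorname{Var}_{[0,\infty)}g$. For $g\in BV$ and $\lambda>\theta$, define
\[
\LL g(\lambda):=2\lambda e^{-(\lambda+\mu)a}\int_0^\infty e^{-(\lambda-\theta)v}g(v)\diff v.
\]

We describe the boundaries near $b_*$ using $v=r-a$ as the parameter. Let $w$ be Lipschitz, with $w(0)=0$, $w,w'\in BV$ and $\|w\|+\|w'\|\le\eta_0$. Set
\[
m(v):=\frac v{1+c}+\frac{\log(1+w(v))}{2\mu},\qquad x(v):=a+v-m(v),\qquad b^w(m(v)):=x(v).
\]
We fix $\eta_0=\eta_0(\mu,c)\le1/2$ so small that $m'$ and $x'$ are bounded below by positive constants. Then $b^w$ is an increasing Lipschitz boundary, $b^0=b_*$, and
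\begin{equation}\label{eq:slope}
|(b^w)'-c|\le C(\|w\|+\|w'\|).
\end{equation}
Put $z_v=e^{-2\lambda x(v)}$. Since $e^{2\mu m(v)}=e^{\gamma v}(1+w(v))$, formula \eqref{eq:Phi} becomes
\begin{equation}\label{eq:Phiw}
\Phi_{b^w}(\lambda)=2\lambda e^{-(\lambda+\mu)a}\int_0^\infty e^{-(\lambda-\theta)v}f(v)G_v\diff v,
\end{equation}
where
\begin{equation}\label{eq:f}
f:=(1+w)m'=\frac1{1+c}+\frac{w'+\gamma w}{2\mu},\qquad
G_v:=\frac1{1-z_v}\exp\Big(-\int_0^v\frac{2\lambda z_s}{1-z_s}m'(s)\diff s\Big).
\end{equation}
The function $f$ is affine in $w$. The next lemma controls the nonlinear part, which comes from $G_v-1$.

\begin{lemma}\label{lem:rem}
For all sufficiently large $a$ and all $w$ as above,
\[
\Phi_{b^w}=\LL(f+\RR(w)),\qquad \|\RR(w)\|\le Ce^{-2\theta a},
\]
where $C$ depends only on $\mu$ and $c$, and $\RR(w)=0$ on $[0,2a)$. If $w$ vanishes near $0$ and is $C^\infty$ on $[0,L)$, then $\RR(w)-\RR(0)$ is $C^\infty$ on $[0,L+2a)$.
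\end{lemma}

\begin{proof}
Let $\MM$ be the Banach algebra of functions $\lambda\mapsto\int_{[0,\infty)}e^{-(\lambda-\theta)v}\nu({\rm d}v)$, where $\nu$ is a finite signed measure, normed by the total variation of $\nu$. We use the $BV$ norm also for functions with values in $\MM$. In both the scalar and the $\MM$-valued case it is submultiplicative.

We need one observation. Let $\phi\ge0$ be Lipschitz and increasing to infinity, and let $Q:[0,\infty)\to\MM$ have bounded variation. Then there is $g\in BV$ with
\begin{equation}\label{eq:ibp}
\int_0^\infty e^{-(\lambda-\theta)\phi(v)}Q_v\,\phi'(v)\diff v=\int_0^\infty e^{-(\lambda-\theta)v}g(v)\diff v,\qquad\|g\|\le\|Q\|.
\end{equation}
Indeed, let $Q$ be a step function with jumps $\Delta Q_j$ at $v_j$, counting $Q_0$ as a jump at $0$. The left side is then $(\lambda-\theta)^{-1}\sum_je^{-(\lambda-\theta)\phi(v_j)}\Delta Q_j$. So $g$ is the distribution function of a measure of total variation at most $\|Q\|$. In general, approximate $Q_v$ by $Q_{\lfloor nv\rfloor/n}$ and use dominated convergence and Helly's theorem.

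Let $\kappa=m'/x'$, with $\kappa(0-)=0$, and let $\epsilon=e^{-2\theta a}$. Then $\|\kappa\|\le C$, and $z_v$ has norm $e^{-2\theta x(v)}\le\epsilon$ in $\MM$. The integral in \eqref{eq:f} is $\int_0^v\kappa\diff\log(1-z)$. Integration by parts gives
\begin{equation}\label{eq:G}
G_v=(1-z_v)^{-1-\kappa(v)}\,\Pi_v,\qquad\Pi_v:=\exp\int_{[0,v]}\log(1-z_s)\diff\kappa(s).
\end{equation}
The last integral is a mixture of measures, and as a function of $v$ it has norm at most $2\epsilon\|\kappa\|$ when $\epsilon\le1/2$. Hence $\|\Pi-1\|\le C\epsilon$. By the binomial series,
\[
\int_0^\infty e^{-(\lambda-\theta)v}f(v)(G_v-1)\diff v=\sum_{k\ge0}\int_0^\infty e^{-(\lambda-\theta)\phi_k(v)}Q^k_v\,\phi_k'(v)\diff v,
\]
where $\phi_k(v)=v+2kx(v)$, $Q^0=f\cdot(\Pi-1)$, and
\[
Q^k=\frac{f\,e^{-2k\theta x}\,\Pi}{1+2kx'}\prod_{j=1}^k\Big(1+\frac\kappa j\Big),\qquad k\ge1.
\]
We have $\|e^{-2k\theta x}\|=2\epsilon^k$ and $\|(1+2kx')^{-1}\|\le C$. So $\|Q^0\|\le C\epsilon$ and $\|Q^k\|\le(C\epsilon)^k$. Summing \eqref{eq:ibp} over $k$ defines $\RR(w)$ and proves the bound. By \eqref{eq:G}, the measure representing $G_v-1$ is carried by $[2a,\infty)$. Thus $\RR(w)=0$ on $[0,2a)$, and only the values $v<L$ contribute to $\RR(w)$ on $[0,L+2a)$.

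Now let $w$ vanish near $0$ and be smooth on $[0,L)$. For $v<L$,
\[
\Pi_v=(1-z_0)^{1/c}\exp\int_0^v\log(1-z_s)\kappa'(s)\diff s .
\]
Expand all factors of $G_v$ in their power series, which converge in $\MM$. On $[0,L+2a)$, the measure $\RR(w)(y)\diff y$ becomes a finite sum of image measures. Each is the image of a smooth density on $\{0\le s_1\le\dots\le s_n\le v<L\}$, containing the factor $\prod_j\kappa'(s_j)$, under a map
\[
\phi=v+2kx(v)+2k_0a+2\sum_{j=1}^nk_jx(s_j)\ \ge\ v+2a .
\]
Here $k,k_0\ge0$ and $k_1,\dots,k_n\ge1$ are integers. Write $s_j=vu_j$, so that $u$ ranges over a fixed simplex. For each $u$, the map $v\mapsto\phi$ is smooth with derivative at least $1$, and we use $\phi$ as the variable of integration in place of $v$.

If $n\ge1$, the density vanishes for small $v$, uniformly in $u$, because $\kappa'=0$ near $0$. Integrating over $u$ then gives a smooth function on $[0,L+2a)$. If $n=0$, the image density is smooth except at the point $\phi|_{v=0}$, and near that point it equals the corresponding term of $\RR(0)$. Since $\RR(0)$ has only terms with $n=0$, the difference is smooth.
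\end{proof}

\begin{proposition}\label{prop:exist}
Let $\mu\ne0$ be constant, let $c>0$ with $\mu(1-c)>0$, and let $0<\varepsilon<c$. There exist $\eta,a_0>0$ with the following property. Let $a\ge a_0$ and $g\in BV$ with $\|g\|\le\eta$. If $\mu<0$, assume also that $\LL g(|\mu|)=0$. Then there is a Lipschitz boundary $b$ with $b(0)=a$, $|b'-c|\le\varepsilon$ and
\[
\Phi_b(\lambda)=\Phi_{b_*}(\lambda)+\LL g(\lambda),\qquad\lambda>|\mu|.
\]
If $g$ is $C^\infty$ and vanishes near $0$, then $b$ is $C^\infty$ and equals $b_*$ near $0$.
\end{proposition}

The extra condition for $\mu<0$ is necessary, because absorption is then certain for every boundary. By Proposition \ref{prop:unique}, $b$ is the only unfolded solution.

\begin{proof}
For $h\in BV$, put $\ell(h)=0$ if $\mu>0$, and $\ell(h)=|\gamma|\int_0^\infty e^{\gamma s}h(s)\diff s$ if $\mu<0$. Let $w=\KK h$ solve
\[
w'+\gamma w=2\mu\,(h-\ell(h)),\qquad w(0)=0.
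\]
Note that $\gamma$ has the sign of $\mu$. Explicitly,
\[
w(v)=\begin{cases}2\mu\int_0^ve^{-\gamma s}h(v-s)\diff s,&\mu>0,\\[3pt]
-2\mu\int_0^\infty e^{\gamma s}\big(h(v+s)-\ell(h)\big)\diff s,&\mu<0.\end{cases}
\]
In both cases $\|w\|+\|w'\|\le C\|h\|$, with $C$ independent of $a$. Choose $\eta$ so that, on the ball $\mathcal B=\{\|h\|\le2\eta\}$, this is at most $\eta_0$ and the right side of \eqref{eq:slope} is at most $\varepsilon$. By Lemma \ref{lem:rem}, for large $a$ the map
\[
h\longmapsto g+\RR(0)-\RR(\KK h)
\]
sends $\mathcal B$ into itself.

By Helly's theorem, $\mathcal B$ is a compact convex subset of $L^1(e^{-v}{\rm d}v)$. Let $h_n\to h$ in this set. Then $\KK h_n\to\KK h$ locally uniformly, and the corresponding boundaries converge pointwise. For $\lambda>|\mu|$ the integrand of \eqref{eq:Phi} is at most $Ce^{-(\lambda-\mu)m}$, so their transforms $\Phi$ converge. Hence $\LL\RR(\KK h_n)\to\LL\RR(\KK h)$ pointwise. By compactness and uniqueness of Laplace transforms, $\RR(\KK h_n)\to\RR(\KK h)$. The map is therefore continuous, and Schauder's theorem gives a fixed point $h$.

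Let $w=\KK h$ and $b=b^w$. By \eqref{eq:f} and Lemma \ref{lem:rem},
\[
\Phi_b=\LL\Big(\frac1{1+c}+h-\ell(h)+\RR(w)\Big)=\Phi_{b_*}+\LL g-\ell(h)\,\LL1 .
\]
If $\mu<0$, let $\lambda\downarrow|\mu|$. Both $\Phi_b$ and $\Phi_{b_*}$ tend to $1$, while $\LL g(|\mu|)=0$ and $\LL1(|\mu|)>0$. So $\ell(h)=0$ in this case too, which proves the first assertion.

Finally, let $g$ be smooth and vanish near $0$. We have
\[
w'+\gamma w=2\mu\,\big(g+\RR(0)-\RR(w)\big),\qquad w(0)=0.
\]
On $[0,2a)$ the right side is $2\mu g$, so $w$ is smooth there and vanishes near $0$. If $w$ is smooth on $[0,L)$, Lemma \ref{lem:rem} shows that it is smooth on $[0,L+2a)$. Induction completes the proof.
\end{proof}

\subsection{When the Boundary Is Not Determined}
We can now show that the slope conditions of Proposition \ref{prop:unique} are sharp.

\begin{proposition}\label{prop:sharp}
Let $\mu\ne0$ be constant and let $\varepsilon>0$. There are pairwise distinct $C^\infty$ boundaries $b_0$ and $b_\tau$, $\tau\in[\frac14,\frac13]$, such that
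\[
b_0'\ge-1,\qquad|b_\tau'-b_0'|\le\varepsilon,
\]
and every $\zeta_{b_\tau}$ has the same law as $\zeta_{b_0}$. If $\mu>0$, all the floors can be taken strictly increasing. If $\mu<0$, the absorption times are almost surely finite.
\end{proposition}

Each boundary will consist of three parts. The first has slope close to $-1$ and contains the fold. The second is common to all the boundaries and turns the slope from $-1$ to $c$. The third is supplied by Proposition \ref{prop:exist}.

We may assume that $\varepsilon\le1/4$. Take $c=1/2$ if $\mu>0$ and $c=2$ if $\mu<0$. Fix $\eta$ and $a\ge\max(a_0,10)$ from Proposition \ref{prop:exist}, and put $a_*=a-2$. From now on
\[
\lambda=s+i\omega,\qquad s\ge\theta/2 .
\]
Constants may depend on $\mu$, $a$ and the second part, but not on $\lambda$, $\tau$ or the small parameter $\delta\in(0,1)$ introduced below.

\smallskip
\emph{The second part.} Fix a smooth convex function $b_M$ on $[0,1]$ with slope $-1$ near $0$, slope $c$ near $1$, $b_M(1)=a$, and $b_M''>0$ at its minimum. Then $b_M\ge a_*$. Let $\alpha_M,\beta_M$ be its coefficients in \eqref{eq:concat}.

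Since $b_M'$ and $b_M''$ have no common zero, van der Corput's lemma \cite[Chapter VIII]{St} gives $|\int_0^me^{-2ik\omega b_M(u)}\diff u|\le C(1+|\omega|)^{-1/2}$, uniformly in $m\in[0,1]$ and $k\ge1$. The function $e^{-2ksb_M}$ is unimodal and at most $e^{-2ksa_*}$. Integration by parts therefore yields
\[
\Big|\int_0^m\lambda\coth\lambda b_M\diff u-\lambda m\Big|\le2|\lambda|\sum_{k\ge1}\Big|\int_0^me^{-2k\lambda b_M}\diff u\Big|\le C(1+|\omega|^{1/2}).
\]
Consequently
\begin{equation}\label{eq:middle}
|1/\beta_M|\le Ce^{s+C|\omega|^{1/2}},\qquad|\alpha_M|\le C|\lambda|e^{-sa_*+C|\omega|^{1/2}}.
\end{equation}

\smallskip
\emph{The first part.} Let
\[
y(t):=\frac{e^{2\mu t}-1}{e^{2\mu}-1},\qquad\chi(y):=C_0\int_0^y\exp\big(-u^{-2}-(1-u)^{-2}\big)\diff u,
\]
with $C_0$ such that $\chi(1)=1$. Let $\Lambda_0$ be the identity of $[0,1]$. For $\tau\in[\frac14,\frac13]$, let $\Lambda_\tau$ be the piecewise linear function with values $0,1,0,1$ at $0,\tau,1-\tau,1$. Each of these maps preserves Lebesgue measure. For $\tau\in\{0\}\cup[\frac14,\frac13]$, put
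\[
\rho_\tau(t):=\delta\,\chi\big(\Lambda_\tau(y(t))\big),\qquad0\le t\le1.
\]
All derivatives of $\chi$ vanish at $0$ and $1$. Hence $\rho_\tau$ is smooth, runs from $0$ to $\delta$, is flat at both ends, and satisfies $|\rho_\tau'|\le C\delta$.

Let $d=b_M(0)+1\ge a_*+1$. For small $\delta$, define the first part on $[0,1+\delta]$ by
\[
m=t+\rho_\tau(t),\qquad b_\tau(m)=d-t.
\]
On this part $r=d+\rho_\tau(t)$, and the slope is $-1/(1+\rho_\tau')=-1+O(\delta)$. For $\tau=0$ the slope is at least $-1$, since $\rho_0'\ge0$. Different values of $\tau$ give different pieces, and each joins $b_M$ smoothly. Let $\alpha_\tau,\beta_\tau$ be their coefficients. The next lemma shows that their dependence on $\tau$ decays in $\omega$ fast enough to absorb the growth in \eqref{eq:middle}.

\begin{lemma}\label{lem:fold}
There is $c_1>0$ such that, for small $\delta$ and with $E:=\delta|\lambda|\exp(-2a_*s-c_1|\omega|^{2/3})$,
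\[
|\alpha_0-\alpha_\tau|\le C|\lambda|e^{-sa_*}E,\qquad|\beta_0/\beta_\tau-1|\le CE,\qquad|1/\beta_\tau|\le Ce^{2s}.
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho_\tau$, allowing $\tau=0$, and put
\[
J(t):=\int_0^t\frac{2\lambda\rho'(u)}{e^{2\lambda(d-u)}-1}\diff u,\qquad Z(t):=e^{2\mu t-(\lambda-\mu)\rho(t)}(1+\rho'(t)).
\]
Since ${\rm d}m=(1+\rho')\diff t$, we have
\[
\exp\Big(-\int_0^{m}\lambda\coth\lambda b_\tau\diff u\Big)=\frac{\sinh\lambda(d-t)}{\sinh\lambda d}\,e^{-\lambda\rho(t)-J(t)}.
\]
Therefore
\begin{equation}\label{eq:ab}
\alpha_\tau=\frac{\lambda e^{-\mu d}}{\sinh\lambda d}\int_0^1Z(t)e^{-J(t)}\diff t,\qquad
\beta_\tau=e^{\mu(1+\delta)-\lambda\delta}\,\frac{\sinh\lambda(d-1)}{\sinh\lambda d}\,e^{-J(1)}.
\end{equation}

The measure $e^{2\mu t}\diff t$ is a multiple of ${\rm d}y(t)$, so the distribution of $\rho$ under it does not depend on $\tau$. Hence $I=\int_0^1e^{2\mu t-(\lambda-\mu)\rho}\diff t$ does not depend on $\tau$. Integration by parts gives
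\[
(\lambda-\mu)\int_0^1Z\diff t=(\lambda+\mu)I+1-e^{2\mu-(\lambda-\mu)\delta},
\]
so $\int_0^1Z\diff t$ does not depend on $\tau$ either. As $E$ is bounded on the half-plane $s\ge\theta/2$, the lemma will follow from \eqref{eq:ab} and the estimates
\begin{equation}\label{eq:goal}
|J(1)|\le CE,\qquad\Big|\int_0^1Z\,(e^{-J}-1)\diff t\Big|\le Ce^sE.
\end{equation}
By conjugation we may assume that $\omega\ge0$.

Split $[0,1]$ into the one or three intervals on which $\rho$ is monotone. On each of them, $\Lambda_\tau\circ y$ is the restriction of an entire function with nonvanishing derivative, which maps the interval onto $[0,1]$. The function $\chi$ is holomorphic in the rhombus $\{|\arg u|<\pi/8,\ |\arg(1-u)|<\pi/8\}$, where
\[
|\chi'(u)|\le C\exp\big(-\tfrac12|u|^{-2}-\tfrac12|1-u|^{-2}\big).
\]
Erect on each interval an isosceles triangle in the upper half-plane, with a small base angle independent of $\tau$. Then $\rho$ extends holomorphically to the triangle and continuously to its closure. We have $|\rho'|\le C\delta\le1$ on the triangle, and for some $c_0>0$,
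\[
|\rho'(t)|\le C\delta\exp\big(-c_0/(\im t)^2\big)\qquad\text{on the two slanted sides.}
\]
On the triangle, $|e^{-2\lambda(d-t)}|\le e^{-2sa_*-2\omega\im t}\le e^{-\theta a_*}<1$, so $J$ extends as well.

Let $t_*$ be the apex and let $t$ lie on a slanted side. Integrate $J'$ from $t$ to $t_*$ along that side, and use the inequality $c_0/h^2+\omega h\ge c_1\omega^{2/3}$, valid for all $h>0$ with a suitable $c_1>0$. This gives
\begin{equation}\label{eq:J}
|J(t)-J(t_*)|\le C\delta|\lambda|e^{-2sa_*}\sup_{h>\im t}e^{-c_0/h^2-2\omega h}\le CE\,e^{-\omega\im t}.
\end{equation}
Since $J(0)=0$, it follows that $|J|\le CE$ on all the slanted sides. In particular $|J(1)|\le CE$.

On each interval write
\[
e^{-J(t)}-1=\big(e^{-J(t_*)}-1\big)+\big(e^{-J(t)}-e^{-J(t_*)}\big).
\]
On the real interval $\rho\ge0$, so $|Z|\le C$, and the first term contributes $O(E)$ to the integral in \eqref{eq:goal}. For the second term, move the path of integration to the slanted sides. There $|\rho(t)-\rho(\re t)|\le\im t\le1$, so $|Z(t)|\le Ce^{s+\omega\im t}$. By \eqref{eq:J}, the contribution is $O(e^sE)$. This proves \eqref{eq:goal}.
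\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $b_0$ consist of the first part with $\tau=0$, followed by $b_M$ and then by $b_*$. It is smooth and $b_0'\ge-1$. For $\tau\in[\frac14,\frac13]$ we seek a third part $\tilde b$ such that
\[
\alpha_\tau+\beta_\tau(\alpha_M+\beta_M\Phi_{\tilde b})=\alpha_0+\beta_0(\alpha_M+\beta_M\Phi_{b_*}).
\]
By \eqref{eq:concat}, this is the desired equality of laws. With $\Gamma:=\beta_0/\beta_\tau-1$, it reads $\Phi_{\tilde b}=\Phi_{b_*}+D$, where
\[
D:=\frac{\alpha_0-\alpha_\tau}{\beta_\tau\beta_M}+\Gamma\,\frac{\alpha_M}{\beta_M}+\Gamma\,\Phi_{b_*}.
\]
We show that $D=\LL g$ for a function $g$ to which Proposition \ref{prop:exist} applies.

Let $n(\lambda)=(\lambda-\theta)e^{(\lambda+\mu)a}/(2\lambda)$, so that $n\,\LL g=\int_{[0,\infty)}e^{-(\lambda-\theta)v}\diff g(v)$ with $g(0-)=0$. By Lemma \ref{lem:rem}, $n\Phi_{b_*}=\int e^{-(\lambda-\theta)v}\nu_*({\rm d}v)$ for a finite signed measure $\nu_*$ on $[0,\infty)$. Write $nD=\Gamma_1+\Gamma\cdot n\Phi_{b_*}$. The functions $\Gamma$ and $\Gamma_1$ are holomorphic in $\re\lambda>0$ and real on the real axis. By \eqref{eq:middle} and Lemma \ref{lem:fold}, and since $2a_*\ge16$,
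\[
|\Gamma|+|\Gamma_1|\le C|\lambda|\,e^{5s+C|\omega|^{1/2}}E\le C_j\,\delta\,e^{-s}(1+|\lambda|)^{-j}\qquad\text{for every }j\geq0.
\]
Hence
\[
u(v):=\frac1{2\pi i}\int_{\re\lambda=s}e^{(\lambda-\theta)v}\,\Gamma(\lambda)\diff\lambda
\]
is real, smooth and independent of $s\ge\theta/2$, and $|u(v)|\le C\delta e^{(s-\theta)v-s}$. Letting $s\to\infty$ shows that $u=0$ for $v<1$. Taking $s=\theta/2$ shows that $\|u\|_{L^1}\le C\delta$. By Fourier inversion, $\Gamma=\int e^{-(\lambda-\theta)v}u(v)\diff v$. Define $u_1$ from $\Gamma_1$ in the same way, and put
\[
g(v):=\int_0^v(u_1+u*\nu_*)(y)\diff y.
\]
Then $g$ is smooth and vanishes on $[0,1]$, $\|g\|\le C\delta$, and $\LL g=D$.

If $\mu<0$, then at $\lambda=|\mu|$ we have $\Phi_{b_*}=1$ and $\alpha+\beta=1$ for every piece. Therefore
\[
D(|\mu|)=\frac{\beta_\tau-\beta_0}{\beta_\tau\beta_M}+\frac{\beta_0-\beta_\tau}{\beta_\tau\beta_M}=0.
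\]

For $\delta$ small, uniformly in $\tau$, Proposition \ref{prop:exist} now provides a smooth $\tilde b$ with $\Phi_{\tilde b}=\Phi_{b_*}+D$ and $|\tilde b'-c|\le\varepsilon$. It equals $b_*$ near $0$, so it joins $b_M$ smoothly. This completes the definition of $b_\tau$. The difference $|b_\tau'-b_0'|$ is $O(\delta)$ on the first part, zero on the second, and at most $\varepsilon$ on the third. If $\mu>0$, all slopes are at most $3/4$, so the floors increase strictly. If $\mu<0$, then $X_t\to-\infty$ and absorption is certain.
\end{proof}

\begin{remark}
By \eqref{eq:concat}, the equality of laws is preserved when the same piece is put in front of all the $b_\tau$. For constant $\mu\ne0$, any piece on a bounded interval can thus be continued to a boundary that the law of its absorption time does not determine.
\end{remark}

\subsection{A Special Case: No Drift}
When $\mu=0$, we have $\theta=0$ and the construction above is not available. There is instead an explicit family of examples.

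\begin{proposition}\label{prop:round}
Let $\mu=0$ and $a>0$. Let $K\subset[0,\infty)$ be closed, with $0\in K$ and $\sup_{m\ge0}\operatorname{dist}(m,K)<a$. Let $\pi(m)$ be the point of $K$ nearest to $m$, the larger one in case of a tie. Then
\[
\zeta:=\inf\{t\ge0:\pi(S_t)-X_t>a\}
\]
satisfies $\E[e^{-q\zeta}]=1/\cosh(a\sqrt{2q})$ for all $q>0$. In particular, its law does not depend on $K$.
\end{proposition}

\begin{proof}
We have $\zeta=\zeta_b$ for the boundary $b(m)=a+m-\pi(m)$. Let
\[
u(m):=\frac{\cosh\lambda(b(m)-a)}{\cosh\lambda a}=\frac{\cosh(\lambda\operatorname{dist}(m,K))}{\cosh\lambda a}.
\]
This function is bounded and Lipschitz. Almost everywhere, $u'=\lambda\sinh(\lambda(b-a))/\cosh\lambda a$. Indeed, $b'=1$ almost everywhere off $K$, while on $K$ we have $b=a$ and $u$ is minimal. The addition formula for $\cosh$ now gives
\[
u'-\lambda\coth(\lambda b)\,u=-\frac{\lambda}{\sinh\lambda b}.
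\]
Multiply by $\exp(-\int_0^m\lambda\coth\lambda b)$ and integrate over $[0,\infty)$. By \eqref{eq:Phi}, $\Phi_b(\lambda)=u(0)=1/\cosh\lambda a$.
\end{proof}

The choice $K=[0,\infty)$ gives the constant boundary and the classical formula \cite{T}. The floors $\pi-a$ are nondecreasing, so all these times are of Az\'ema--Yor type. They have a common law, although $X_\zeta$ has support $K-a$. The example also shows that the regularity of $b_2$ cannot simply be dropped from Proposition \ref{prop:unique}(b).

\begin{remark}
For $K\ne[0,\infty)$ these boundaries have downward jumps. We do not know whether two distinct \emph{continuous} boundaries can have the same absorption law when $\mu=0$. Nor do we claim, for $\mu\neq0$, that every boundary with slope below $-1$ somewhere shares its law with another.
\end{remark}

\section{Application}\label{sec:appl}

Consider the investment model of \cite[Section 4]{EO}. The asset value $A$ is a geometric Brownian motion,
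\[
\diff A_t=\nu A_t\diff t+\sigma A_t\diff B_t,\qquad A_0>0,\quad\sigma>0,
\]
and the position is liquidated when $A_t$ falls below $g(\max_{u\le t}A_u)$. We allow any Borel floor $g$ on $[A_0,\infty)$ for which $\log(s/g(s))$ is positive and locally bounded away from $0$ and $\infty$. In \cite{EO} the floor is a fixed fraction of the record value.

The process $X=\sigma^{-1}\log(A/A_0)$ has the form \eqref{eq:sde}. With $s=A_0e^{\sigma m}$,
\[
\mu=\frac\nu\sigma-\frac\sigma2,\qquad b(m)=\frac1\sigma\log\frac{s}{g(s)},\qquad r(m)=\frac1\sigma\log\frac{s^2}{A_0\,g(s)}.
\]
For a $C^1$ floor we have $b'=1-\mathcal E_g$, where $\mathcal E_g(s)=sg'(s)/g(s)$ is the elasticity of the floor. Propositions \ref{prop:unique} and \ref{prop:sharp} therefore give the following.

\begin{corollary}
\begin{enumerate}
\item[(i)] Among floors for which $g(s)/s^2$ is nonincreasing, the law of the liquidation time determines $g$ almost everywhere.
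\item[(ii)] This law determines a $C^1$ floor with $\mathcal E_g<2$ among all $C^1$ floors.
\item[(iii)] If $\nu\ne\sigma^2/2$ and $\varepsilon>0$, there is a smooth floor with $\mathcal E_g\le2$ that shares this law with a continuum of smooth floors of elasticity at most $2+\varepsilon$. If $\nu>\sigma^2/2$, all of them can be taken strictly increasing.
\item[(iv)] The joint law of the liquidation time and the liquidation value determines every floor almost everywhere.
\end{enumerate}
\end{corollary}

In the numerical example of \cite{EO}, $(\nu,\sigma)=(0.05,0.1)$ and $g(s)=0.8s$. This floor has elasticity $1$, so the distribution of the liquidation time on any interval $[0,t_0]$ distinguishes it from every other $C^1$ floor. For the same asset $\mu=0.45$, and (iii) gives distinct smooth increasing floors under which all claims that depend only on the liquidation time have the same expected payoffs. By (iv), claims that also depend on the amount recovered do separate them.

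\end{document}
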